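# Risk Minimization from Adaptively Collected Data without Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-in-class guarantees for learning from contextual-bandit logs rest on importance weights, and hence on a correct record of the logging propensities. We determine what is lost when that record is missing or wrong. The logger may be any adaptive algorithm that meets a possibly decaying lower bound on exploration. We show that an online rule for keeping or discarding observations, which uses no propensities, does at least as well as exact rejection sampling on any criterion of the retained contexts and actions. From it we derive a maximal inequality that holds for every bounded function class at its independent-data Rademacher complexity. The resulting learner attains the rate of importance weighted empirical risk minimization plus one additive term, the squared critical radius of a model for the mean outcome. The model can be selected from the data, and the term disappears if reported propensities happen to be correct. A matching lower bound shows that the term is unavoidable under entropy conditions. For policy learning, propensities do not affect the minimax rate when the outcome model has entropy exponent below two, and they can improve it polynomially above two.

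## 1 Introduction

A contextual bandit algorithm leaves behind data that are dependent and skewed toward the actions it favored. Bibaut et al. [2021] showed that importance sampling weighted empirical risk minimization (ISWERM) repairs both defects. It recovers the best-in-class rates known for independent data, with the sample size discounted by the exploration rate. This result and its successors need the *propensities*, the probabilities with which the logger chose its actions. In practice these may go unrecorded, or be invalidated by rules applied downstream. For a general adaptive logger they cannot be estimated, since every round may use a new policy and each policy produces one action. Nor can the weights simply be dropped. A misspecified class then targets the wrong risk, and even well-specified least squares can be polynomially suboptimal [Ma et al., 2023].

We ask how much the propensities are worth. Let $N$ be the expected number of rounds in which the logger is obliged to explore. Our main result (Section 3) is a learner that uses no propensities and has excess risk

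$$
\lesssim\ (\text{the rate for } N \text{ independent samples})+r^2,
$$

where $r$ is the critical radius, at sample size $N$, of a class containing the mean outcome. The hypothesis class may be misspecified. The logger need not converge or belong to any model.

The proof combines a substitute for rejection sampling with a new maximal inequality (Section 2). We specialize the result to regression (Section 4) and policy learning (Section 5), where we also show that $r^2$ cannot be improved. For example, take a policy class with entropy exponent below two, an outcome model with exponent $q\ne2$, and exploration rate $t^{-\beta}$ with $\beta\in(0,1)$. The minimax regret is of order $T^{-(1-\beta)/2}$ with propensities and $T^{-(1-\beta)/\max(2,q)}$ without them.

### 1.1 Setting

We observe $O_t=(X_t,A_t,Y_t)$ for $t\le T$, and write $Z_t=(X_t,A_t)\in\mathcal Z$. Each context $X_t$ is drawn afresh from an unknown law $p_X$. The action is drawn from a density $g_t(\cdot\mid X_t)$, where $g_t$ is an unknown function of $O_1,\dots,O_{t-1}$. The outcome $Y_t\in[-1,1]$ is drawn from a fixed conditional law given $Z_t$, with mean $\mu(Z_t)$. Put $\xi_t=Y_t-\mu(Z_t)$. Actions may be discrete or continuous.

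Fix a known reference density $g^*(a\mid x)$. Let $P=p_X\times g^*$, and let $\|\cdot\|$ be the $L_2(P)$ norm. Our only condition on the logger is the one used for ISWERM.

**Assumption 1 (Exploration).** There are known numbers $\gamma_t\ge1$ with $g^*\le\gamma_tg_t$ almost surely.

Set $N=\sum_{t\le T}1/\gamma_t$, and suppose $N\ge3$. The rates of Bibaut et al. are expressed in $T/\gamma_T^{\rm avg}$, where $\gamma_T^{\rm avg}$ is the average of the $\gamma_t$. That quantity is at most $N$. Remark 3 treats unknown $\gamma_t$.

Throughout, $C$ is a universal constant that may change between occurrences. We adopt the usual conventions that function classes are pointwise separable, that the minimizers we name exist, and that data-dependent choices are measurable.

### 1.2 Selected-Sample Empirical Risk Minimization

Let $\mathcal F$ be a class of functions $\mathcal Z\to[-1,1]$. We consider losses

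$$
\ell(f,o)=\varphi(f(z))-yf(z),\qquad \varphi\ \text{1-Lipschitz on }[-1,1].
$$

The risk is $R(f)=P[\varphi(f)-\mu f]$. Let $f_1$ minimize it over $\mathcal F$, and write $\mathcal E(f)=R(f)-R(f_1)$.

**Example 1 (Regression).** Taking $\varphi(u)=u^2/2$ gives half the squared error, up to a term free of $f$.

**Example 2 (Classification).** For $y=\pm1$, taking $\varphi=0$ gives the hinge loss, and the misclassification loss if $f$ is $\pm1$-valued. Taking $\varphi(u)=2\log\cosh(u/2)$ gives the logistic loss. These identities hold up to affine transformations.

**Example 3 (Policy learning).** Let the action set $\mathcal A$ be finite, $g^*$ uniform, $f(x,\cdot)$ a probability vector and $\varphi=0$. Then $V(f)=-|\mathcal A|R(f)$ is the mean reward of the policy $f$, and $|\mathcal A|\,\mathcal E(f)$ is its regret.

A *selection* is a sequence $S_t\in\{0,1\}$ in which $S_t$ may depend on all the contexts, on $O_1,\dots,O_{t-1}$, on $A_t$ and on independent randomization. It may not depend on current or later outcomes, or on later actions. Its *design* is the point measure $D=\sum_tS_t\delta_{Z_t}$.

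Consider a block of consecutive rounds, and fix numbers $0\le\epsilon_t\le1/\gamma_t$ whose sum over the block is a positive integer $n$. With sums over the block, define

$$
\mathbb P_Sh=\frac1n\sum_tS_th(Z_t),\qquad
\mathbb M_Sh=\frac1n\sum_tS_t\xi_th(Z_t),\qquad
\bar Ph=\frac1n\sum_t\epsilon_t\int h(X_t,a)g^*(a\mid X_t)\,da .
$$

Given an estimate $\hat\mu$ from earlier rounds, selected-sample ERM (SSERM) returns

$$
\hat f\in\arg\min_{f\in\mathcal F}\Big\{\hat R(f)=\bar P[\varphi(f)-\hat\mu f]-\frac1n\sum_tS_t\,(Y_t-\hat\mu(Z_t))\,f(Z_t)\Big\}.\tag{1}
$$

This is the familiar doubly robust objective with $S_t$ in place of an importance weight. The work lies in choosing $S$.

### 1.3 Related Literature

**Learning with known propensities.** Bibaut et al. [2021], Zhan et al. [2021], Jin et al. [2022] and Girard et al. [2025] give best-in-class guarantees for adaptive data, and Lee and Ma [2024] study evaluation. All use the logging propensities. So does rejection sampling, which extracts independent observations from a bandit log [Li et al., 2011; Dudík et al., 2012]. Zhang and van der Laan [2025] need only the time-averaged logging policy, and assume that it stabilizes within a class of controlled entropy.

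**Adaptive data with unknown propensities.** Kato et al. [2021] estimate the logging policy and require convergence rates for the estimate. Shen et al. [2026] obtain efficient inference in linear models under a stability condition on the design. Deshpande et al. [2018] debias linear regression with weights computed online. We share their aim of preserving the martingale structure of the noise, but we treat general classes and uniform bounds.

**Balancing weights.** Our closest predecessors concern independent data. They choose weights that balance a class of outcome functions [Kallus, 2018; Athey et al., 2018; Hirshberg and Wager, 2021]. The idea of balancing only the errors of a preliminary regression, so that the outcome class enters at second order, comes from the last two works. These analyses use that the noise is centered given the whole design. Adaptivity destroys this property, because later actions depend on earlier outcomes. Orthogonal statistical learning [Foster and Syrgkanis, 2023] also yields second-order nuisance terms, but its doubly robust losses need known or estimated propensities.

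**Online selection.** Our selection rule is an instance of the method of conditional expectations [Erdős and Selfridge, 1973]. Dwivedi et al. [2019] thin an independent stream to reduce its discrepancy. Goel et al. [2023] and Kelner et al. [2023] learn from independent data mixed with adversarially chosen points, by abstaining and by reweighting, respectively.

**Sequential maximal inequalities.** The inequalities of van de Geer [2000] and Bibaut et al. [2021] use bracketing entropy. Ours needs no entropy condition. It relies on the decomposition theorem of Bednorz and Martynek [2022], and on localization in the manner of Bartlett et al. [2005].

## 2 A Maximal Inequality for Selected Sequential Empirical Processes

We work on one block, and write $X$ for its contexts.

**The reference design.** Independently across rounds, draw $B_t\sim\mathrm{Bernoulli}(\epsilon_t)$ and $A_t^\circ\sim g^*(\cdot\mid X_t)$. Put $Z_t^\circ=(X_t,A_t^\circ)$ and $D^\circ=\sum_tB_t\delta_{Z_t^\circ}$. Rejection sampling with the true propensities produces a design with this law. We can simulate $D^\circ$ without propensities, although we have no outcomes for it.

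**Greedy selection.** Let $\Psi$ be a bounded function of designs, possibly depending on $X$. Define

$$
\Psi_t(d)=\mathbb E\Big[\Psi\Big(d+\sum_{s>t}B_s\delta_{Z_s^\circ}\Big)\,\Big|\,X\Big].
$$

With $D_t=\sum_{s\le t}S_s\delta_{Z_s}$, the *greedy selection* for $\Psi$ is

$$
S_t=\mathbf 1\{\Psi_t(D_{t-1}+\delta_{Z_t})<\Psi_t(D_{t-1})\}.\tag{2}
$$

**Theorem 1 (Greedy selection dominates rejection sampling).** Under Assumption 1, the design $D$ of (2) satisfies $\mathbb E[\Psi(D)\mid X]\le\mathbb E[\Psi(D^\circ)\mid X]$.

**Remark 1 (An explicit case).** Let $k_z$ be a Hilbert-valued feature map of norm at most one. Put $\bar k_t=\int k_{(X_t,a)}g^*(a\mid X_t)\,da$, and let $\Psi(D)$ be the squared norm of $\sum_t(S_tk_{Z_t}-\epsilon_t\bar k_t)$. Then (2) keeps round $t$ exactly when

$$
2\Big\langle\sum_{s<t}S_sk_{Z_s}-\sum_{s\le t}\epsilon_s\bar k_s,\ k_{Z_t}\Big\rangle+\langle k_{Z_t},k_{Z_t}\rangle<0 .
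$$

By Theorem 1, the expected squared kernel distance between $\mathbb P_S$ and $\bar P$ is at most $1/n$.

**Local complexity.** Let $\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}|n^{-1}\sum_{i\le n}\sigma_ih(W_i)|$, where the $W_i\sim P$ and the uniform signs $\sigma_i$ are independent. Define

$$
\mathcal H(\rho)=\{ch:\ h\in\mathcal H,\ |c|\le1,\ \|ch\|\le\rho\}.
$$

For $\theta\ge1$ we have $\mathcal H(\theta\rho)\subseteq\theta\mathcal H(\rho)$, so $\mathfrak R_n(\mathcal H(\theta\rho))\le\theta\,\mathfrak R_n(\mathcal H(\rho))$.

**Theorem 2 (Maximal inequality).** Let $(\mathcal H_j)$ be countably many classes of functions $\mathcal Z\to[-1,1]$. Let $\rho_j,\eta_j>0$ and $\lambda_j\ge1$ satisfy

$$
\mathfrak R_n(\mathcal H_j(\rho_j))+\rho_j\sqrt{\lambda_j/n}+\lambda_j/n\ \le\ \eta_j\ \le\ \rho_j^2,\tag{3}
$$

and put $\delta=\sum_je^{-\lambda_j}$. There is a set $G$ of designs, built only from these classes and numbers and from $X$, $g^*$ and $(\epsilon_t)$, with two properties.

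(i) $\Pr(D^\circ\notin G)\le C\delta$. Under Assumption 1, the same bound holds for the design of the greedy selection for $\Psi=\mathbf 1\{\,\cdot\notin G\}$.

(ii) For every logger and every selection $S$, the following holds outside an event of probability $C\delta$. If $D\in G$, then for all $i,j$, all $h\in\mathcal H_i(\rho_i)$ and all $h'\in\mathcal H_j(\rho_j)$,

$$
|(\mathbb P_S-P)h|+|\mathbb M_Sh|\le C_0\eta_i,\qquad
|(\mathbb P_S-P)hh'|+|(\bar P-P)hh'|\le C_0(\eta_i+\eta_j),\tag{4}
$$

where $C_0\ge1$ is universal.

**Remark 2 (Controlling unobserved noise).** Theorem 1 controls functions of the design. The process $\mathbb M_S$ also involves the unobserved noise, to which the logger can react. We therefore construct a property of the design alone that forces $\mathbb M_S$ to be small. Each function is split into a part that can be chained and a remainder. Membership in $G$ bounds the quadratic variation of every link in the chains and the empirical $L_1$ norm of every remainder. The remainder plays the role that the tip of the chain plays in Bibaut et al. [2021, Remark 2].

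## 3 Applications to Guarantees for SSERM

**Assumption 2 (Variance bound).** For some $\alpha\in[0,1]$ and $\kappa\ge1$, we have $\|f-f_1\|^2\le\kappa\,\mathcal E(f)^\alpha$ on $\mathcal F$.

This always holds with $\alpha=0$ and $\kappa=4$, which gives slow rates.

Let $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ be a finite or infinite sequence of *outcome models*, that is, classes of functions $\mathcal Z\to[-1,1]$. Write $\Delta\mathcal F=\{(f-f')/2:f,f'\in\mathcal F\}$, and define $\Delta\mathcal M_k$ likewise. Fix a confidence parameter $\lambda\ge1$.

**Assumption 3 (Complexity).** The numbers $\omega\in(0,1]$ and $r_k>0$ satisfy

$$
\mathfrak R_n\big(\Delta\mathcal F(\omega^{\alpha/2})\big)\le\omega,\quad \omega^{2-\alpha}\ge\frac\lambda n,\qquad
\mathfrak R_n\big(\Delta\mathcal M_k(r_k)\big)\le r_k^2,\quad r_k^2\ge\frac{\lambda+2\log k}n .
$$

Thus $\omega$ is the usual local Rademacher rate for $n$ independent observations, and $r_k$ bounds the critical radius of $\mathcal M_k$.

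**The procedure.** Let $n=\lfloor(N-1)/2\rfloor$. Cut the log at the first round where the running sum of $1/\gamma_t$ reaches $n$. Both blocks then admit numbers $\epsilon_t\le1/\gamma_t$ summing to $n$. Put $K=18C_0$. On each block, form the set $G$ of Theorem 2 for the following family.

| Class | Radius | Level | Confidence parameter |
|---|---|---|---|
| $\Delta\mathcal F$, for each $j\ge0$ | $3\cdot2^j\omega^{\alpha/2}$ | $7\cdot2^{3j/2}\omega$ | $\lambda+j$ |
| $\Delta\mathcal M_k$, for each $k$ and $i\ge0$ | $K2^ir_k$ | $3K4^ir_k^2$ | $4^inr_k^2$ |
| $\{1\}$ | $3$ | $5$ | $\lambda$ |

The log may contain *reported* propensities $\tilde g_t>0$. These are functions of $(O_1,\dots,O_{t-1},X_t,A_t)$ and may be arbitrarily wrong. SSERM proceeds as follows.

1. On the first block, select greedily for $\mathbf 1\{\,\cdot\notin G\}$. Let $(\hat k,\hat\mu)$ minimize $n^{-1}\sum_tS_t(Y_t-m(Z_t))^2+4K^2r_k^2$ over $k$ and $m\in\mathcal M_k$.
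2. On the second block, if propensities were reported, keep round $t$ with probability $\min\{1,\epsilon_tg^*(A_t\mid X_t)/\tilde g_t\}$. If none were reported, or if the resulting design is not in $G$, use the greedy selection instead.
3. Solve (1) on the second block.

**Theorem 3 (Excess risk of SSERM).** Suppose Assumptions 1–3 hold. Whatever propensities are reported, if any, with probability at least $1-Ce^{-\lambda}$,

$$
\mathcal E(\hat f)\le C\Big[\kappa^3\omega+\inf_k\Big\{r_k^2+\inf_{m\in\mathcal M_k}\|\mu-m\|_\infty\Big\}\Big].\tag{5}
$$

If the reported propensities are correct, then $\mathcal E(\hat f)\le C\kappa^3\omega$ with the same probability, for every $\mu$.

The same estimator satisfies both bounds without being told which case applies. The usual doubly robust remainder is a product of an outcome error and a propensity error. In (5) the outcome error is squared even when the propensity error never decreases.

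**Remark 3 (Unknown exploration).** The proof of (5) uses Assumption 1 only to place the two designs in their sets $G$, and the learner can check whether this happened. One can therefore try $J$ exploration schedules and use the largest $n$ that passes, replacing $\lambda$ by $\lambda+\log J$. If $\gamma_t=t^\beta$ with $\beta\in(0,1)$ unknown, the $O(\log T)$ constant dyadic schedules include a valid one with $n\asymp T^{1-\beta}$.

**The entropy condition.** To compare with ISWERM, take a single outcome model $\mathcal M$.

**Assumption 4 (Entropy).** We have $\mu\in\mathcal M$. For known $A$ and known $p,q\in(0,\infty)\setminus\{2\}$, and all $u>0$,

$$
\log N_{[\,]}(u,\mathcal F,\|\cdot\|)\le Au^{-p},\qquad \log N_{[\,]}(u,\mathcal M,\|\cdot\|)\le Au^{-q},
$$

where $N_{[\,]}$ denotes the bracketing number.

Define

$$
\tau_N(q)=\max\{N^{-2/(2+q)},\,N^{-1/q}\}.
$$

The first term is the larger one when $q<2$. Appendix C shows that Assumption 3 holds with

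$$
r_1^2\asymp\tau_N(q)+\frac\lambda N,\qquad
\omega\asymp\Big(\frac\lambda N\Big)^{\frac1{2-\alpha}}+
\begin{cases}N^{-1/(2-\alpha+\alpha p/2)}&p<2,\\ N^{-1/p}&p>2.\end{cases}\tag{6}
$$

The exponents in $\omega$ are those of Bibaut et al. [2021, Theorems 2 and 3]. Below, $\lesssim$ hides constants that depend on the parameters in the assumptions and on $|\mathcal A|$, but not on $T$, $(\gamma_t)$, $\lambda$ or the logger.

## 4 Least Squares Regression using SSERM

**Theorem 4 (Least squares regression).** In Example 1, let $\mathcal F$ be convex and suppose Assumptions 1 and 4 hold. With probability at least $1-Ce^{-\lambda}$,

$$
\|\hat f-\mu\|^2-\inf_{f\in\mathcal F}\|f-\mu\|^2\ \lesssim\ \tau_N(p)+\tau_N(q)+\lambda/N .
$$

In the well-specified case $\mathcal M=\mathcal F$, this recovers the rate of Bibaut et al. [2021, Theorem 4] with no propensities. Ma et al. [2023] obtained near-optimal weight-free rates for kernel classes and independent data. Theorem 4 covers general convex classes and adaptive data.

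## 5 Policy Learning using SSERM

**Theorem 5 (Policy learning).** In Example 3, suppose Assumptions 1 and 4 hold. With probability at least $1-Ce^{-\lambda}$,

$$
V(f_1)-V(\hat f)\ \lesssim\ N^{-1/\max(2,p)}+\sqrt{\lambda/N}+\tau_N(q).
$$

Suppose further that $p<2$, that $\mathcal F$ contains a policy that is optimal among all policies, and that the gap between the two largest values of $\mu(X,\cdot)$ is at most $u$ with probability $\lesssim u^\nu$, for a known $\nu\in(0,\infty)$. Then SSERM with $\alpha=\nu/(1+\nu)$ satisfies, with the same probability,

$$
V(f_1)-V(\hat f)\ \lesssim\ N^{-\frac{1+\nu}{2+\nu(1+p/2)}}+(\lambda/N)^{\frac{1+\nu}{2+\nu}}+\tau_N(q).
$$

Theorem 3 also applies without bracketing. With two actions, a policy class of VC dimension $v$ and a correct $d$-dimensional linear outcome model, the regret is $O(\sqrt{v/N}+d/N)$ at constant confidence.

The term $\tau_N(q)$ is necessary, already for a choice between two policies.

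**Theorem 6 (Lower bound).** Fix $q>0$ and let $N$ be sufficiently large. Suppose $\gamma_t<16\log N$ in at most $1/\tau_N(q)$ rounds. There is a two-action problem with known $p_X$, a class $\mathcal F$ of two policies, and a model $\mathcal M$ with $\log N_{[\,]}(u,\mathcal M,\|\cdot\|)\le u^{-q}$, that has the following property.

For every learner that maps $O_1,\dots,O_T$ to a policy $\hat f$, in $\mathcal F$ or not, there are $\mu\in\mathcal M$ and a logger satisfying Assumption 1 such that

$$
\Pr\big(V(f_1)-V(\hat f)\ge\tau_N(q)/512\big)\ge1/32 .
$$

If $q<2$, this instance satisfies Assumption 2 with $\alpha=1$ and $\kappa=8$.

The condition on $(\gamma_t)$ holds for $\gamma_t=t^\beta$ with $\beta\in(0,1)$ and $T$ large.

**Remark 4 (The value of propensities).** With correct propensities, Theorem 3 gives regret $O(1/N)$ on these instances when $q<2$, and $O(N^{-1/2})$ when $q>2$. Both are polynomially smaller than $\tau_N(q)$. Without a variance bound, $N^{-1/2}$ cannot be improved even with propensities [Zhan et al., 2021]; a two-point outcome model suffices for this. Hence, for $p<2$ and schedules as in Theorem 6, the minimax regret under Assumption 4 at constant confidence is $N^{-1/2}$ with propensities and $N^{-1/\max(2,q)}$ without them.

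**Remark 5 (Comparison to Robins and Ritov [1997]).** The lower bound uses their device of an unknown logger that is correlated with the outcome function. To obtain the rate in $N$ rather than $T$, each context must be visited many times. Our logger uses adaptivity to keep these repeated visits uninformative.

## 6 Conclusions and Future Work

For an arbitrary exploring logger, losing the propensities costs at most one additive term, the squared critical radius of an outcome model. Under entropy conditions and decaying exploration, that cost is exact. This bears on both directions proposed by Bibaut et al. [2021]: SSERM is doubly robust, and it selects its outcome model from adaptive data.

Several limitations remain. The procedure is not computationally efficient for general classes, and unlike ISWERM it needs complexity bounds as inputs. Our losses are linear in the outcome, and the hypothesis class is fixed. Theorem 6 does not cover bounded $\gamma_t$, and it does not say that $r^2$ is sharp for each individual outcome model.

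## Appendix A. Proof of the maximal inequality

Let $\mathcal G_t$ be generated by all contexts, the learner's randomization and $O_1,\dots,O_t$. Future contexts are independent of the past. Hence, given $\mathcal G_{t-1}$, the action $A_t$ has density $g_t(\cdot\mid X_t)$. Given also $A_t$, the noise $\xi_t$ is centered and lies in an interval of length two. We write $Dh=\int h\,dD$.

### A.1 Preliminary lemmas

We use two elementary inequalities. First, if $U$ is a sum of independent variables in $[0,b]$, then $\mathbb Ee^{U/b}\le e^{(e-1)\mathbb EU/b}$, so

$$
\Pr(U>2\mathbb EU+\lambda b)\le e^{-\lambda}.\tag{7}
$$

Second, for any selection and any fixed bounded function $v$, Hoeffding's lemma shows that $\exp(\theta\sum_{s\le t}S_s\xi_sv(Z_s)-\theta^2D_tv^2/2)$ is a supermartingale. Therefore, for fixed $w\ge0$,

$$
\Pr\big(n|\mathbb M_Sv|>\sqrt{2\lambda w},\ Dv^2\le w\ \big|\ X\big)\le2e^{-\lambda}.\tag{8}
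$$

We also use the contraction principle [Ledoux and Talagrand, 1991, Theorem 4.12]: composing a class with $L$-Lipschitz maps that vanish at zero, and may vary with the sample point, multiplies $\mathfrak R_n$ by at most $2L$. A superscript or subscript $Q$ indicates that $Q$ replaces $P$.

**Lemma 1.** Let $W_t\sim Q$ be independent of each other and of the $B_t$. Let $\mathcal H$ satisfy $|h|\le b$ and $\|h\|_Q\le\rho$. Put $U=\sup_h|\sum_tB_th(W_t)-nQh|$. For $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,

$$
U\le C\big(n\mathfrak R_n^Q(\mathcal H)+\rho\sqrt{n\lambda}+b\lambda\big).
$$

The same holds for any conditional expectation of $U$.

*Proof.* The sequence $a(k)=k\mathfrak R^Q_k(\mathcal H)$ is nondecreasing and subadditive, so $a(k)\le(k/n+1)a(n)$. Symmetrization gives $\mathbb EU\le2\mathbb Ea(\sum_tB_t)\le4a(n)$. Talagrand's inequality for independent summands [Klein and Rio, 2005] gives $U\le2\mathbb EU+C(\rho\sqrt{n\lambda}+b\lambda)$ with probability at least $1-e^{-\lambda}$, for every $\lambda>0$. Integrating this tail bounds the $L_\lambda$ norm of $U$ by the right side of the lemma. Conditional expectation does not increase that norm, and Markov's inequality finishes the proof. ∎

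The next lemma is the decomposition theorem of Bednorz and Martynek [2022]; see Talagrand [2021, Theorem 6.8.3]. We have written out its two generic chaining functionals using a common refinement of their admissible partitions.

**Lemma 2.** Let $\mathcal H\subseteq L_2(Q)$ be countable with $Qh=0$. Put $\Gamma=\mathbb E\sup_h|\sum_{i\le n}h(W_i)|$, where the $W_i\sim Q$ are independent. There are decompositions $h=h'+h''$, and function-valued maps $\pi_k$ on $\mathcal H$ taking at most $2^{2^k}$ values, such that

$$
\sup_h\sum_{k\ge0}\Big(2^{k/2}\sqrt n\,\|h'-\pi_kh\|_Q+2^k\|h'-\pi_kh\|_\infty\Big)\le C\Gamma,\qquad
\mathbb E\sup_h\sum_{i\le n}|h''(W_i)|\le C\Gamma .
$$

By setting every $h'$ and $\pi_kh$ to zero on one $Q$-null set, we may take $\|\cdot\|_\infty$ to be the true supremum norm.

Call a law $Q$ on $\mathcal Z$ *compatible* if its conditional action density is $g^*$.

**Lemma 3 (Designs that control the noise).** Let $Q$ be compatible and $\lambda\ge1$. Let $\mathcal H$ satisfy $|h|\le1$ and $\|h\|_Q\le\rho$. Put $\eta=\mathfrak R^Q_n(\mathcal H)+\rho\sqrt{\lambda/n}+\lambda/n$. There is a deterministic set $H$ of designs such that:

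(a) if contexts are drawn from the marginal of $Q$, then $\Pr(D^\circ\notin H)\le3e^{-\lambda}$;

(b) for any contexts, logger and selection, $\Pr(D\in H,\ \sup_h|\mathbb M_Sh|>C\eta\mid X)\le4e^{-\lambda}$.

*Proof.* **Decomposition.** By separability we may take $\mathcal H$ countable. Apply Lemma 2 to $\{h-Qh\}$, for which $\Gamma\le2n\eta$, and write $h=Qh+h'+h''$. Clip $h'$ and every $\pi_kh$ to $[-2,2]$, and redefine $h''=h-Qh-h'$. Clipping is a contraction and $|h-Qh|\le2$, so both bounds of Lemma 2 persist. Now $|h''|\le4$ and $Q|h''|\le C\eta$, whence $\|h''\|_Q^2\le C\eta$.

**Links.** Let $k_0\ge0$ be least with $2^{k_0}\ge\lambda$. Put $v_{k_0}(h)=\pi_{k_0}h$, and $v_k(h)=\pi_kh-\pi_{k-1}h$ for $k>k_0$. Then $h'=\sum_{k\ge k_0}v_k(h)$ uniformly. The set $\mathcal V_k$ of links at level $k$ has at most $2^{2^{k+1}}$ elements.

Let $c_k(v)=2^{k/2}\sqrt n\|v\|_Q+2^k\|v\|_\infty$. The first link is bounded by two and has norm at most $\rho+C\sqrt\eta+\|h'-\pi_{k_0}h\|_Q$. Since $2^{k_0}\le2\lambda$ and $\sqrt{n\eta\lambda}\le n\eta$, Lemma 2 and the triangle inequality give

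$$
\sup_h\sum_{k\ge k_0}c_k(v_k(h))\le Cn\eta.\tag{9}
$$

**The set $H$.** Let $H$ consist of the designs satisfying

$$
D1\le2n+\lambda,\qquad \sup_hD|h''|\le Cn\eta,\qquad
Dv^2\le2nQv^2+2^{k+2}\|v\|_\infty^2\quad(k\ge k_0,\ v\in\mathcal V_k).
$$

For $D^\circ$, the first condition fails with probability at most $e^{-\lambda}$, by (7). So does the second, by Lemma 1 applied to $\{|h''|\}$, whose means, squared norms and Rademacher complexity are all at most $C\eta$. By (7), the third fails with probability at most

$$
\sum_{k\ge k_0}2^{2^{k+1}}e^{-2^{k+2}}\le\sum_{k\ge k_0}e^{-2^{k+1}}\le e^{-\lambda}.
$$

This proves (a).

**The noise.** Apply (8) to the constant function with parameter $\lambda$, and to each $v\in\mathcal V_k$ with parameter $2^{k+2}$. In each case take $w$ to be the bound in the definition of $H$. Outside an event of probability $4e^{-\lambda}$, the condition $D\in H$ implies $n|\mathbb M_S1|\le C(\sqrt{n\lambda}+\lambda)$ and $n|\mathbb M_Sv|\le Cc_k(v)$ for all links. Also $|Qh|\le\min(\rho,1)$ and $n|\mathbb M_Sh''|\le2D|h''|$. Summing the three parts of $h$ and using (9) proves (b). ∎

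### A.2 Proof of Theorem 1

Given $\mathcal G_{t-1}$, let $\psi(a)=\Psi_t(D_{t-1})-\Psi_t(D_{t-1}+\delta_{(X_t,a)})$. By (2), $\Psi_t(D_t)=\Psi_t(D_{t-1})-\psi(A_t)_+$. Since $g_t\ge\epsilon_tg^*$ and $\psi_+\ge\max(\psi,0)$,

$$
\mathbb E[\Psi_t(D_t)\mid\mathcal G_{t-1}]\le\Psi_t(D_{t-1})-\epsilon_t\int\psi(a)g^*(a\mid X_t)\,da=\Psi_{t-1}(D_{t-1}).
$$

So $\Psi_t(D_t)$ is a supermartingale. It starts at $\mathbb E[\Psi(D^\circ)\mid X]$ and ends at $\Psi(D)$. ∎

### A.3 Proof of Theorem 2

We may assume $\delta\le1$. Because $P$ is unknown, we build a set for each candidate law and choose among these sets using the contexts.

**A set for each candidate.** Let $\mathcal Q$ be the collection of compatible laws under which (3) holds for every $j$. It contains $P$. For $Q\in\mathcal Q$ and a constant $L\ge1$ chosen below, let $\mathcal H_j^Q$ be $\mathcal H_j(L\rho_j)$ computed with the norm of $Q$. Then $\mathfrak R_n^Q(\mathcal H_j^Q)\le L\eta_j$.

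Write $hh'=((h+h')^2-(h-h')^2)/4$. By contraction, the products of elements of $\mathcal H_i^Q$ and $\mathcal H_j^Q$ have complexity at most $CL(\eta_i+\eta_j)$. Their norms are at most $L\min(\rho_i,\rho_j)$.

Let $G_Q$ consist of the designs that belong to the set of Lemma 3 for each $(\mathcal H_j^Q,\lambda_j)$ and satisfy

$$
|n^{-1}Dh-Qh|\le C_1L\eta_i,\qquad |n^{-1}D(hh')-Q(hh')|\le C_1L(\eta_i+\eta_j)\tag{10}
$$

for all $i,j$, $h\in\mathcal H_i^Q$ and $h'\in\mathcal H_j^Q$. Apply Lemma 1 with parameters $\lambda_i$ and $\lambda_i+\lambda_j$, respectively. Together with Lemma 3(a), this gives $\Pr(D^\circ\notin G_P)\le4\delta+\delta^2\le5\delta$ for a universal $C_1$ that does not depend on $L$. Fix $L=4C_1+1$.

**Choosing the candidate.** The probability $\Pr(D^\circ\notin G_Q\mid X)$ can be evaluated without knowing $P$. Choose $\hat Q\in\mathcal Q$, as a function of $X$, to minimize it to within $\delta$. Put $G=G_{\hat Q}$. Comparison with $P$ gives $\Pr(D^\circ\notin G)\le6\delta$. With Theorem 1, this proves (i).

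**Comparing norms.** Outside an event of probability $11\delta$, the design $D^\circ$ lies in both $G_{\hat Q}$ and $G_P$. We claim that then

$$
\mathcal H_j(\rho_j)\subseteq\mathcal H_j^{\hat Q}\cap\mathcal H_j^P\quad\text{for all }j.\tag{11}
$$

Otherwise, scaling down an offending function gives $h\in\mathcal H_j(\rho_j)$ with $\|h\|_{\hat Q}=L\rho_j$. This $h$ belongs to both classes on the right of (11). Applying (10) to $D^\circ$ under both laws yields

$$
(L^2-1)\rho_j^2\le\hat Qh^2-Ph^2\le4C_1L\eta_j\le4C_1L\rho_j^2 .
$$

This contradicts $L^2-1=4C_1(L+1)$.

**Conclusion.** Suppose $D\in G$. By (11), we can apply (10) to each of the three differences in the sequence $n^{-1}D,\ \hat Q,\ n^{-1}D^\circ,\ P$. This bounds both terms of (4) that involve $\mathbb P_S$.

The law $\hat Q$ is fixed given $X$, so Lemma 3(b) and (11) bound $\mathbb M_Sh$ outside an event of probability $4\delta$.

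Finally, $\bar P=\mathbb E[n^{-1}D^\circ\mid X]$. By Jensen's inequality, the last sentence of Lemma 1 bounds $(\bar P-P)hh'$ outside an event of probability $\delta^2$. ∎

## Appendix B. Proof of the excess risk bound for SSERM

We prove Theorem 3.

**The family satisfies (3).** Assumption 3 gives $\omega^{\alpha/2}\sqrt{\lambda/n}\le\omega$ and $\lambda/n\le\omega\le1$. Also $\lambda+j\le2^j\lambda$. For the three rows of the table, the left side of (3) is therefore at most

$$
(3\cdot2^j+3\cdot2^{3j/2}+2^j)\,\omega,\qquad (K2^i+K4^i+4^i)\,r_k^2,\qquad 5 .
$$

Each is at most the listed level, which is at most the squared radius. The confidence parameters give $\delta\le7e^{-\lambda}$.

Apply Theorem 2 to the first block, and then to the second block conditionally on the first. On the second block, apply part (ii) separately to the two selections in step 2. With probability at least $1-Ce^{-\lambda}$, the selections actually used have designs in $G$ and satisfy (4). We work on this event. In particular, $\mathbb P_S1\le C$ on both blocks.

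**The outcome estimate.** Fix $k^*$ and $m^*\in\mathcal M_{k^*}$. Put $a=\|\mu-m^*\|_\infty$ and $\zeta=r_{k^*}^2+a$. Let $k=\max(\hat k,k^*)$ and $d=(\hat\mu-m^*)/2\in\Delta\mathcal M_k$. Comparing the penalized criterion at $\hat\mu$ and $m^*$ gives, on the first block,

$$
\mathbb P_Sd^2-\mathbb M_Sd+K^2r_{\hat k}^2\le K^2r_{k^*}^2+Ca .
$$

With $\theta=\max\{1,\|d\|/(Kr_k)\}$, we have $d/\theta\in\Delta\mathcal M_k(Kr_k)$. By (4) and $K=18C_0$,

$$
\mathbb P_Sd^2-\mathbb M_Sd\ \ge\ \|d\|^2-9C_0Kr_k^2\theta^2\ \ge\ \tfrac12\|d\|^2-\tfrac12K^2r_k^2 .
$$

Since $r_k^2\le r_{\hat k}^2+r_{k^*}^2$, the two displays give $\|d\|^2+r_k^2\le C\zeta$. Take the least $i\ge0$ with $\|d\|\le K2^ir_k$. Then $d$ lies in a localized class of the table whose level is at most $C\zeta$.

**The error of the objective.** Let $\mathcal F_j=\{f\in\mathcal F:\|f-f_1\|\le2^j\omega^{\alpha/2}\}$. For $f\in\mathcal F_j$, put $h=(f-f_1)/2$, which lies in the $j$th localized class of the first row. Write $\Phi_f=\varphi(f)-\varphi(f_1)$ and

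$$
e(f)=\hat R(f)-\hat R(f_1)-\mathcal E(f).
$$

On the second block, expanding (1) gives

$$
e(f)=(\bar P-P)[\Phi_f-2\mu h]-2\mathbb M_Sh+4(\mathbb P_S-\bar P)[dh]+2(\mathbb P_S-\bar P)[(m^*-\mu)h].
$$

At each $z$, the quantity $\Phi_f-2\mu h$ is a 4-Lipschitz function of $h(z)$ that vanishes at zero. By contraction and Lemma 1 with parameter $\lambda+j$, the first term is at most $C2^{3j/2}\omega$ in absolute value. This holds for all $j$ and $f\in\mathcal F_j$ outside an event of probability $Ce^{-\lambda}$. The next two terms are bounded by (4), and the last by $Ca$. Thus

$$
|e(f)|\le C(2^{3j/2}\omega+\zeta)\qquad\text{for all }j\ge0,\ f\in\mathcal F_j.\tag{12}
$$

**Correct propensities.** Suppose $\tilde g_t=g_t(A_t\mid X_t)$. Given the contexts and the past, step 2 first keeps round $t$ with probability $\epsilon_t$, and a kept action has density $g^*(\cdot\mid X_t)$. The second-block contexts and kept observations are therefore independent of the first block. They have the law of the reference design, with outcomes drawn from the true conditional law. By Theorem 2(i), this selection is used with probability at least $1-Ce^{-\lambda}$.

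Condition on the first block, which fixes $\hat\mu$. For this selection, write

$$
e(f)=(\bar P-P)[\Phi_f-2\hat\mu h]-\Big\{\frac2n\sum_tS_t(Y_t-\hat\mu(Z_t))h(Z_t)-2P[(\mu-\hat\mu)h]\Big\}.
$$

Both integrands are 4-Lipschitz functions of $h$ that vanish at zero. Apply contraction and Lemma 1 as before, using full observations as the $W_t$ for the second term. This gives (12) with $\zeta=0$.

**Localization.** Put $E=\mathcal E(\hat f)$. Since $\hat R(\hat f)\le\hat R(f_1)$, we have $E\le|e(\hat f)|$. We may assume $E>\omega$. Let $j$ be least with $\hat f\in\mathcal F_j$. If $j\ge1$, Assumption 2 gives $4^{j-1}\omega^\alpha\le\kappa E^\alpha$. In all cases, then, $4^j\le4\kappa E/\omega$. By (12),

$$
E\le C\big\{(\kappa E)^{3/4}\omega^{1/4}+\zeta\big\}.
$$

Young's inequality yields $E\le C(\kappa^3\omega+\zeta)$. The events used do not depend on $(k^*,m^*)$, so we may take the infimum over them. ∎

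## Appendix C. Proof of the results on regression and policy learning

**Proof of (6).** Let $\mathcal H$ be $\Delta\mathcal F$ or $\Delta\mathcal M$, and let $s$ be the corresponding exponent. Taking differences of brackets and discretizing $c$ shows that $\{ch:|c|\le1,\ h\in\mathcal H\}$ has bracketing entropy $\lesssim u^{-s}$ for $u\le1$. The bracketing maximal inequality for independent data [van de Geer, 2000, Chapter 5] gives, for $\rho\le1$,

$$
\mathfrak R_n(\mathcal H(\rho))\lesssim\inf_{0\le b\le\rho/2}\Big\{b+n^{-1/2}\int_b^\rho u^{-s/2}\,du\Big\}+\frac{\rho^{-s}}n .
$$

For $s<2$, this is $\lesssim\rho^{1-s/2}/\sqrt n+\rho^{-s}/n$. For $s>2$, taking $\rho=1$ bounds the complexity at every radius by a multiple of $n^{-1/s}$. Substituting into Assumption 3 and using $n\asymp N$ gives (6). If a value in (6) exceeds one, the risk bounds are trivial because $\mathcal E\le4$. ∎

**Proof of Theorem 4.** The function $f_1$ is the projection of $\mu$ on the convex set $\mathcal F$. Hence $\|f-f_1\|^2\le\|f-\mu\|^2-\|f_1-\mu\|^2=2\mathcal E(f)$. Apply Theorem 3 and (6) with $\alpha=1$. ∎

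**Proof of Theorem 5.** The first claim is Theorem 3 and (6) with $\alpha=0$.

For the second, the margin condition makes the optimal action almost surely unique. Let $b$ be the probability that the policy $f$ plays another action. Then $\|f-f_1\|^2\le2b$. For a constant $c$ and every $u>0$, the margin condition gives $V(f_1)-V(f)\ge u(b-cu^\nu)$. Taking $u=(b/2c)^{1/\nu}$ shows that $b\lesssim\mathcal E(f)^{\nu/(1+\nu)}$. This is Assumption 2 with $\alpha=\nu/(1+\nu)$, and the claim follows from Theorem 3 and (6). ∎

## Appendix D. Proof of the lower bound

We prove Theorem 6.

**The problem.** Put $w=1/(16N)$ and

$$
(b,J)=\begin{cases}\big(1,\ \lfloor N^{q/(2+q)}\rfloor\big)&q<2,\\[2pt] \big(N^{-1/q},\ \lfloor N\rfloor\big)&q\ge2.\end{cases}
$$

Then $v=bwJ$ lies in $[\tau_N(q)/32,\ \tau_N(q)/16]$. Contexts $1,\dots,J$ each have probability $w$, and context $0$ has the rest. The actions are $0$ and $1$, with $g^*=1/2$. Outcomes are $\pm1$.

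For $s\in\{\pm1\}^J$, let $\mu_s(j,1)=bs_j$ for $j\ge1$, and let $\mu_s=0$ elsewhere. Put $\mathcal M=\{\mu_s\}$. The class $\mathcal F$ contains the policy $f^0$ that always plays $0$, and the policy $f^1$ that plays $1$ exactly on contexts $j\ge1$. Thus $V(f^0)=0$ and $V(f^1)=bw\sum_js_j$. The values of any two policies differ by at most $v$.

One bracket of width $u_0=b\sqrt{2Jw}$ covers $\mathcal M$. In both cases $J\le u_0^{-q}$. Since $|\mathcal M|=2^J$, the entropy condition holds at every scale.

Draw a uniform sign $\vartheta$. Given $\vartheta$, draw the $s_j$ independently from the law $p_\vartheta$ with $p_\vartheta(\vartheta)=3/4$ and $p_\vartheta(-\vartheta)=1/4$.

**The logger.** Call round $t$ *regular* if $\gamma_t\ge16\log N$. Call context $j\ge1$ *opened* once action $1$ has been played there in a regular round. Let $\Lambda_{j,t}$ be the sum of $1/\gamma_{t'}$ over regular rounds $t'\le t$ with $X_{t'}=j$.

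For fixed $(\vartheta,s)$, the logger plays uniformly except in one case. If $t$ is regular, $X_t=j\ge1$ is unopened and $\Lambda_{j,t}\le1/4$, it plays action $1$ with probability

$$
\frac{1/\gamma_t}{2p_\vartheta(s_j)-\Lambda_{j,t-1}}.\tag{13}
$$

The denominator lies in $[1/4,3/2]$, and $\gamma_t\ge8$. Both actions therefore have probability at least $1/(2\gamma_t)$, so Assumption 1 holds.

**Two rare events.** Put $\Lambda_j=\Lambda_{j,T}$. Its mean is at most $1/16$, and its summands are at most $1/(16\log N)$. By (7) with parameter $2\log N$ and a union bound, all $\Lambda_j\le1/4$ with probability at least $1-1/N$.

Next, replace the outcomes of all irregular rounds by independent fair signs. The logger ignores these outcomes, so nothing else changes. Each irregular round can be coupled to its replacement with error probability $Jw\cdot\frac12\cdot\frac b2=v/4$. The modified log therefore equals the original with probability at least $1-1/64$.

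**The modified log does not reveal $\vartheta$.** Condition on contexts with all $\Lambda_j\le1/4$. Given $(\vartheta,s_j)$, the probability that $j$ is still unopened before round $t$ telescopes to

$$
\frac{2p_\vartheta(s_j)-\Lambda_{j,t-1}}{2p_\vartheta(s_j)}.
$$

Multiply by (13) and by $p_\vartheta(s_j)$. For each regular visit $t$ to $j$ and each sign $\sigma$, we obtain

$$
\Pr(s_j=\sigma,\ j\text{ is opened at round }t\mid\vartheta,X)=\frac1{2\gamma_t}.
$$

This does not depend on $\vartheta$. Before $j$ is opened, its regular rounds show action $0$ and fair outcomes. From then on, their law depends only on $s_j$. Different contexts evolve independently given $\vartheta$ and $X$. Hence $\vartheta$ remains uniform given the modified log, even if the learner is also told $s_j$ for every opened $j$.

For an unopened $j$, the conditional mean of $s_j$ given this information and $\vartheta$ is $\vartheta/(2(1-\Lambda_j))$, which averages to zero. So any policy $\hat f$ computed from the modified log satisfies

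$$
\mathbb E[\hat f(j,1)s_j\mid X]\le\Pr(j\text{ is opened},\ s_j=1\mid X)=\Lambda_j/2 .
$$

**Conclusion.** Sum over $j$ and account for the two rare events. For the original log and large $N$,

$$
\mathbb EV(\hat f)\le v\Big(\frac1{32}+\frac1N+\frac1{64}\Big)\le\frac v8,\qquad
\mathbb EV(f_1)\ge\mathbb E\big[\mathbf 1\{\vartheta=1\}V(f^1)\big]=\frac v4 .
$$

The regret has mean at least $v/8$ and never exceeds $v$. It is therefore at least $v/16\ge\tau_N(q)/512$ with probability at least $1/16$.

By Hoeffding's inequality, $|\sum_js_j|<J/4$ has probability at most $e^{-J/32}$, which is at most $1/32$ for large $N$. Hence some fixed $(\vartheta,s)$ with $|\sum_js_j|\ge J/4$ gives this regret with probability at least $1/32$.

If $q<2$, then $b=1$. For that instance, $\|f^0-f^1\|^2=Jw$, and the worse policy has excess risk $w|\sum_js_j|/2\ge Jw/8$. This is Assumption 2 with $\alpha=1$ and $\kappa=8$. ∎
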